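# Stochastic gradient descent can leave the regularization path beyond Gaussian tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear classification with convex decreasing losses, Ji, Dudík, Schapire and Telgarsky (2020) proved that gradient descent and the regularization path share their limit direction. Their theorem needs no assumption on the tail of the loss, and the data need not be separable.

We determine exactly how far this theorem extends to stochastic gradient descent (SGD) with a constant step size and a smooth loss $\ell$. On data with both a separable and a nonseparable part, SGD converges to a direction if and only if the regularization path does and $\rho(\ln t)=o(\rho(t))$, where $\dot\rho=-\ell'(\rho)$. The limits then agree. The condition holds whenever $|\ell'|$ decays no faster than a Gaussian, and no faster rate can replace the Gaussian here. We also construct a loss and datasets in $\mathbb R^3$ for which the regularization path, gradient descent and SGD without replacement all maximize the margin, while SGD with replacement converges in probability to a nearly orthogonal direction, for every step size.

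## 1 Introduction

When the empirical risk of a linear classifier has no minimizer, descent methods run off to infinity, and the direction in which they go is the classifier that they learn. Ji et al. (2020) showed that for gradient descent (GD) this direction can be described without reference to the algorithm. It is the limit direction of the $\ell_2$ regularization path.

In practice one usually samples the gradient. If the data is not separable and the step size is constant, the sampling noise never dies out. It is typically of constant size, though, while the iterates grow without bound, so one expects it to have no effect on the direction. This suggests the following question:

> *For which losses does constant-step SGD follow the regularization path?*

An example shows that the answer is not "all of them". Fix an integer $q\ge1$, and take the positively labeled points
$$
\pm\Big(\tfrac1{2q^2},0,0\Big),\qquad \Big(\pm\tfrac12,\tfrac12,0\Big),\qquad 2q^2\text{ copies of }\Big(0,0,\tfrac1{2q}\Big).\tag{1}
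$$
For every loss, the regularization path and GD from the origin lie exactly on the maximum-margin ray through $(0,1,q)$. SGD occasionally draws one of the first two points many times in a row, which makes its first coordinate large. That coordinate soon returns, but while it is large, one of the middle two points has a reduced margin and pushes the second coordinate up. This push is permanent. If the loss decays fast enough, such rare events outweigh all ordinary steps, and SGD heads in the direction $(0,1+q^2,q)$.

### 1.1 Contributions

Given data $(x_i,y_i)_{i=1}^n$, let $z_i:=y_ix_i$ and $g:=-\ell'$. The risk and the regularization path are
$$
\mathcal R(w):=\frac1n\sum_{i=1}^n\ell(\langle w,z_i\rangle),\qquad \bar w(B):=\operatorname*{arg\,min}_{\|w\|\le B}\mathcal R(w).
$$
SGD draws independent uniform indices $i_t$ and sets
$$
w_{t+1}:=w_t+\eta\,g(\langle w_t,z_{i_t}\rangle)\,z_{i_t}.\tag{2}
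$$
The loss enters our results through the increasing functions
$$
T(r):=\int_0^r\frac{dz}{g(z)},\qquad \rho(t):=T^{-1}(t)\quad(t\ge0).
$$
Thus $\rho(t)$ is the margin that gradient flow reaches in time $t$ on a single unit-norm example. Our *tail condition* is
$$
\lim_{t\to\infty}\frac{\rho(\ln t)}{\rho(t)}=0.\tag{3}
$$

**Theorem 1 (Summary of Theorems 4 and 10 and Propositions 8 and 11).** *Consider smooth, strictly convex losses decreasing to $0$, and admissible step sizes (see Section 2).*

1. *Suppose the data has both a separable and a nonseparable part. If (3) holds and $\bar w(B)/B$ converges, then $w_t/\|w_t\|$ almost surely converges to the same limit. In every other case it almost surely has no limit.*
2. *Condition (3) holds if $g(z)\ge e^{-O(z^2)}$. For every function $\omega(z)\to\infty$, there is a loss with $g(z)\ge e^{-\omega(z)z^2}$ for large $z$ such that, on the data (1), SGD from the origin does not converge to $\lim\bar w(B)/B$ even in probability.*
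3. *There is a loss such that, on the data (1), for every $q$ and every $\eta>0$, SGD from the origin converges in probability to a direction whose cosine with $\lim\bar w(B)/B$ is at most $2/q$.*

Section 2 bounds the fluctuations of SGD. Up to time $t$ they have size $O(\rho(\ln t))$, which is $O(\ln\ln t)$ for the logistic loss.

Section 3 proves that (3) is necessary and sufficient, and that sampling without replacement needs no tail condition. One consequence is that logistic SGD with any constant step size converges to the maximum-margin direction on every dataset whose risk has no minimizer.

Section 4 constructs the examples, and Section 5 lists open problems.

### 1.2 Related work

Soudry et al. (2018) proved that GD maximizes the margin on separable data for exponentially-tailed losses, and Nacson et al. (2019a) studied other tails. Ji and Telgarsky (2019) treated nonseparable data through a decomposition that we also use. The equivalence with the regularization path is due to Ji et al. (2020). Sun et al. (2023) later showed that mirror descent follows a regularization path on separable data, and Wu et al. (2025) compared the two paths at finite times. Wu et al. (2023) allowed arbitrary step sizes for separable logistic regression. These results concern full gradients.

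The closest result on SGD is that of Nacson et al. (2019b). They prove convergence to the maximum-margin direction, with or without replacement, for a small constant step size, an exponential tail, and almost every separable dataset. Li et al. (2026) study mini-batch steepest descent, also on separable data. Dauber et al. (2020) give obstructions to describing SGD by a regularizer in general stochastic convex optimization. We know of no earlier characterization of the limit direction of constant-step SGD on nonseparable data.

Our fluctuation bound is a quantitative relative of the perceptron boundedness theorem (Block and Levin, 1970). The idea of controlling such iterations through the intersections of the hyperplanes $z_i^\perp$, and through a convex body adapted to them, comes from that literature and from work on successive projections (Aharoni et al., 1984; Bárány et al., 1991). The passage from a drift inequality to exponential moments follows Hajek (1982).

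## 2 SGD stays close to a cone

Throughout, $z_i\in\mathbb R^d$ and $\|z_i\|\le1$. A *loss* is twice continuously differentiable, decreases to $0$, and satisfies $0<\ell''\le\beta$ for some $\beta$. Then $T$ is convex on $\mathbb R$, and $\rho$ is concave and unbounded with $\rho(0)=0$ and $\rho(t)=o(t)$. In particular $\rho(\alpha t)=\Theta(\rho(t))$ for every fixed $\alpha>0$.

A step size $\eta>0$ is *admissible* if $K:=\sup_{m\le0}(m+\eta g(m))$ is finite. Every $\eta\le1/\beta$ is admissible, and for a Lipschitz loss every $\eta>0$ is. We always assume admissibility. It gives
$$
\eta g(m)\le K+\max\{-m,0\},\qquad m+\eta g(m)\le K+\max\{m,0\}\qquad(m\in\mathbb R).\tag{4}
$$
Unless specified, the initial point $w_0$ is arbitrary. *Shuffled SGD* means (2) where each epoch of $n$ steps visits every example once, in any order.

We use the decomposition of Ji and Telgarsky (2019). Let
$$
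\mathcal C:=\{u:\langle u,z_i\rangle\ge0\text{ for all }i\}.
$$
The separable part $D_c$ consists of the indices $i$ with $\langle u,z_i\rangle>0$ for some $u\in\mathcal C$. The remaining indices form $D_s$. Let $S:=\operatorname{span}\{z_i:i\in D_s\}$, so that $\mathcal C\subseteq S^\perp$, and write $\Pi_S$ and $\Pi_\perp$ for the projections onto $S$ and $S^\perp$. Having a nonseparable part means $S\ne\{0\}$.

We always assume $D_c\neq\emptyset$, which is the case where $\mathcal R$ has no minimizer. The *maximum-margin direction* $\hat u$ is the unit vector in $S^\perp$ that maximizes $\min_{i\in D_c}\langle u,z_i\rangle$, and $\gamma>0$ is the maximum value.

For every $w$ and $i$,
$$
\|\Pi_Sw\|\le\operatorname{dist}(w,\mathcal C),\qquad \langle w,z_i\rangle\ge-\operatorname{dist}(w,\mathcal C).\tag{5}
$$
Conversely, the error bound of Hoffman (1952) gives a constant $\kappa\in(0,1]$, depending on the data, with
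$$
\min_i\langle w,z_i\rangle\le-\kappa\operatorname{dist}(w,\mathcal C)\qquad(w\notin\mathcal C).\tag{6}
$$
We measure fluctuations by $\Delta_t:=\max_{s\le t}\operatorname{dist}(w_s,\mathcal C)$.

**Theorem 2.** *The following hold, with constants depending on the loss, the data, $\eta$ and $w_0$.*

1. *For every sequence of indices, the iterates (2) satisfy $\|w_t\|=O(\rho(t))$.*
2. *For SGD, there are $\lambda,c_0>0$ with*
$$
\sup_t\ \mathbb E\exp\Big(\lambda T\big(c_0\operatorname{dist}(w_t,\mathcal C)\big)\Big)<\infty,
$$
*and almost surely $\Delta_t=O(\rho(\ln t))$.*
3. *For shuffled SGD, $\Delta_t=O(1)$.*

The proof is in Appendix A. We would like to say that at distance $r$ from $\mathcal C$, one step increases the distance by at most about $g(r)$. This is false for the Euclidean distance, because an example with margin near zero causes a sideways step of constant length. We therefore flatten the Euclidean ball slightly, so that sideways steps cost nothing.

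**Lemma 3.** *For every $\epsilon\in(0,1)$ there are a norm $N$ and a constant $c\in(0,1)$ such that $\|v\|\le N(v)\le(1+\epsilon)\|v\|$ and, for all $v\ne0$ and all $i$,*
$$
\langle v,z_i\rangle\le cN(v)\quad\Longrightarrow\quad \lim_{s\downarrow0}\frac{N(v+sz_i)-N(v)}{s}\le0 .
$$

When the distance $r$ is measured in this norm, $T(cr/4)$ rises by at most a constant per step. By (6), when $r$ is large it falls by a large amount with probability at least $1/n$.

## 3 Convergence to a direction for SGD

**Theorem 4.**

1. *If (3) holds and $\bar w(B)/B\to\bar u$, then SGD satisfies $w_t/\|w_t\|\to\bar u$ almost surely.*
2. *If $\bar w(B)/B$ has no limit, or if (3) fails and $S\ne\{0\}$, then SGD almost surely does not converge to a direction.*
3. *For every loss, shuffled SGD converges to a direction if and only if the regularization path does, and the limits agree.*

The proof, given in Appendix B, compares all the methods with one curve. This is the gradient flow of $\mathcal R$ restricted to $S^\perp$:
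$$
\dot\xi(s)=\frac1n\sum_{i\in D_c}g(\langle\xi(s),z_i\rangle)\,\Pi_\perp z_i,\qquad \xi(0)=0.
$$

**Lemma 5.** *We have $\|\xi(s)\|\ge\gamma\rho(s/n)$. Moreover, for GD, for shuffled SGD, and almost surely for SGD,*
$$
\Delta_t=o\big(\|w_t\|+\|\xi(\eta t)\|\big)\quad\Longrightarrow\quad\|w_t-\xi(\eta t)\|=o\big(\|\xi(\eta t)\|\big).
$$
*In that case $w_t$ converges to a direction if and only if $\xi$ does, and the limits agree.*

The idea is that $\Pi_\perp w_t$ uses the same gradients as $\xi$, evaluated at points displaced by at most $\Delta_t$. Since $g$ is monotone, the squared distance between the two curves is roughly bounded by this displacement times their lengths. Separability of $D_c$ makes the lengths proportional to the norms.

The link to the regularization path is Theorem 15 of Ji et al. (2020). Under our assumptions it says that GD with $\eta\le\min\{1/\beta,1/(2\mathcal R(w_0))\}$ converges to a direction if and only if the regularization path does, and that the limits agree. Together with Lemma 5 it gives the following.

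**Lemma 6.** *For every loss, $\xi$ converges to a direction if and only if the regularization path does, and the limits agree.*

Parts 1 and 3 of Theorem 4 now follow from Theorem 2. To see why (3) is necessary, note that by time $t$ SGD has drawn a given example from $D_s$ about $\ln t$ times in a row, up to a constant factor. Such a run creates a component of size $\Omega(\rho(\ln t))$ in $S$, while the whole iterate has size $O(\rho(t))$.

**Remark 7.** On separable data no tail condition is needed if $\eta\le\gamma^2/(n\beta)$. Writing $g_i=g(\langle w_t,z_i\rangle)$, we have $\|\nabla\mathcal R(w_t)\|\ge\frac\gamma n\sum_ig_i$, so smoothness gives
$$
\mathbb E[\mathcal R(w_{t+1})\mid w_t]\le\mathcal R(w_t)-\Big(\frac{\eta\gamma^2}{n^2}-\frac{\beta\eta^2}{2n}\Big)\sum_ig_i^2\le\mathcal R(w_t).
$$
The risk is thus almost surely bounded. By (6) so is $\Delta_t$, and Lemmas 5 and 6 apply.

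### 3.1 Which losses satisfy the tail condition?

Substituting $t=T(r)$ shows that (3) holds if and only if, for every $\epsilon>0$, we have $\ln T(r)\le T(\epsilon r)$ for all large $r$. This permits very light regular tails, such as $g(z)=\exp(-e^z)$. Down to the Gaussian rate, no regularity is needed.

**Proposition 8.** *If $g(z)\ge e^{-Cz^2}$ for some $C$ and all large $z$, then (3) holds.*

This covers polynomial tails, the logistic loss and the probit loss. Since the logistic loss is Lipschitz, its step size is unrestricted.

**Corollary 9.** *For the logistic loss, every dataset with $D_c\ne\emptyset$, every $w_0$ and every $\eta>0$, SGD satisfies $w_t/\|w_t\|\to\hat u$ almost surely.*

## 4 Convergence to the wrong direction

The obstruction in Theorem 4 comes from rare spikes in $S$, and one might hope that typical iterates still follow the regularization path. We now show that the spikes can also change the direction within $S^\perp$.

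Call an infinite set $\mathcal T$ of positive integers a *plateau set* for the loss if, for every $\alpha>0$,
$$
\rho(\alpha\ln t)/\rho(t)\to1\qquad\text{as }t\to\infty\text{ in }\mathcal T .
$$

**Theorem 10.** *On the data (1), the maximum-margin direction is $\hat u\propto(0,1,q)$, and $\bar w(B)=B\hat u$ for every loss and every $B$. Let $\tilde u$ be the unit vector along $(0,1+q^2,q)$. If $\mathcal T$ is a plateau set, then SGD from $w_0=0$ with any admissible step size satisfies, as $t\to\infty$ in $\mathcal T$,*
$$
\frac{\Pi_\perp w_t}{\|\Pi_\perp w_t\|}\to\tilde u\ \text{ almost surely},\qquad \frac{w_t}{\|w_t\|}\to\tilde u\ \text{ in probability}.
$$
*Moreover $\langle\tilde u,\hat u\rangle\le2/q$, and the margin of $\tilde u$ on $D_c$ is at most $\gamma/q$.*

The direction $\tilde u$ does not depend on $\eta$, so shrinking the step size does not recover the behavior of GD. The angle is as large as possible in the limit $q\to\infty$, because $\langle w_t,\hat u\rangle$ is nondecreasing on every dataset.

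Here is the reason for the formula. Along a plateau set, a run of length $\alpha\ln t$ achieves the same margin as the entire training process, namely about $\rho(t)$. The first coordinate therefore reaches $\pm2q^2\rho(t)$ many times. The points $(\pm\frac12,\frac12,0)$ are trained until their margin is $\rho(t)$ even at those moments, which takes a second coordinate of $2(1+q^2)\rho(t)$. The third coordinate is unaffected and is about $2q\rho(t)$.

It remains to exhibit losses with plateau sets.

**Proposition 11.**

1. *There is a Lipschitz loss for which the set of all positive integers is a plateau set.*
2. *For every function $\omega(z)\to\infty$, there is a Lipschitz loss that has a plateau set and satisfies $g(z)\ge e^{-\omega(z)z^2}$ for all large $z$.*

By the second part, the rate in Proposition 8 cannot be improved. The proofs are in Appendix C.

## 5 Concluding remarks and open problems

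The equivalence of Ji et al. (2020) survives shuffling for every smooth loss. On partly separable data, it survives sampling with replacement exactly when (3) holds. The losses that violate (3) are artificial, so the theorem supports the use of SGD with standard losses, while ruling out any analysis of SGD that ignores the tail.

One question is what the SGD limit is on general data under the loss of Proposition 11(1). The example suggests a maximum-margin problem that is robust to every perturbation in $S$ that the nonseparable part can produce.

Another concerns the mode of convergence. Condition (3) is exact for almost sure convergence. For convergence in probability we have shown that the Gaussian rate is sharp, but we do not have an exact condition on the loss.

Finally, the exponential loss has no admissible step size and is not covered here. It would be interesting to know which decaying step sizes make SGD follow the regularization path for that loss.

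## Appendix A. Omitted proofs from Section 2

**Proof of Lemma 3.** Let $\mathcal L$ be the finite family of subspaces $\bigcap_{i\in I}z_i^\perp$ for $I\subseteq\{1,\dots,n\}$, including $\mathbb R^d$. Let $\sigma\in(0,1]$ be the smallest nonzero value of $\|\Pi_Lz_i\|$ over $L\in\mathcal L$ and $i$. Put $\epsilon_k:=\epsilon(\sigma/4)^{d-k}$ for $0\le k\le d$, and define
$$
N(v):=\max_{L\in\mathcal L}\sqrt{1+\epsilon_{\operatorname{codim}L}^2}\ \|\Pi_Lv\|,\qquad c:=\epsilon_0/2 .
$$
This is a norm, and $\|v\|\le N(v)\le(1+\epsilon)\|v\|$.

Fix $v\neq0$. Let $L$ attain the maximum, let $k$ be its codimension, and let $p:=\Pi_Lv\ne0$. Since $\|v\|^2\le N(v)^2=(1+\epsilon_k^2)\|p\|^2$, we have $\|v-p\|\le\epsilon_k\|p\|$.

Suppose $\langle p,z_i\rangle>0$. Then $L':=L\cap z_i^\perp$ belongs to $\mathcal L$ and has codimension $k+1$, and
$$
\|\Pi_{L'}v\|^2=\|p\|^2-\frac{\langle p,z_i\rangle^2}{\|\Pi_Lz_i\|^2}.
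$$
Maximality of $L$ gives $(1+\epsilon_{k+1}^2)\|\Pi_{L'}v\|^2\le(1+\epsilon_k^2)\|p\|^2$. Hence
$$
\langle p,z_i\rangle^2\ge\sigma^2\,\frac{\epsilon_{k+1}^2-\epsilon_k^2}{1+\epsilon_{k+1}^2}\,\|p\|^2\ge\frac{15}{2}\epsilon_k^2\|p\|^2,
$$
and therefore
$$
\langle v,z_i\rangle\ge2\epsilon_k\|p\|-\|v-p\|\ge\epsilon_k\|p\|>cN(v).
$$
So if $\langle v,z_i\rangle\le cN(v)$, then $\langle\Pi_Lv,z_i\rangle\le0$ for every maximizing $L$. The directional derivative of a finite maximum is the largest directional derivative among its maximizing terms, and so it is nonpositive. ∎

For the rest of this appendix, let $\theta:=\kappa/(8(n+1))$, and take $N$ and $c$ from Lemma 3 with $\epsilon=\theta^2/4$. Set $r_0:=2K/(c\theta)$ and $h:=\theta\eta g(0)/4$. Recall that $\eta g(0)\le K$.

**Lemma 12.** *Let $u\in\mathcal C$, $r\ge r_0$ and $N(w-u)\le r$. Let $m:=\langle w,z_i\rangle$ and $w':=w+\eta g(m)z_i$. Then*

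*(a) $N(w'-u)\le r+2\eta g(cr/2)$;*

*(b) if $m\le-\theta r$, then $N(w'-u)\le r-h$.*

**Proof.** Let $v_s:=w-u+sz_i$ and $M:=K+\max\{m,0\}$. For $0\le s\le\eta g(m)$, inequality (4) and $\langle u,z_i\rangle\ge0$ give $\langle v_s,z_i\rangle\le M$. By Lemma 3, on this interval $N(v_s)$ has nonpositive right derivative wherever it is at least $M/c$. Thus
$$
N(w'-u)\le\max\{N(v_s),\,M/c\}\qquad\text{for every }s\in[0,\eta g(m)].\tag{7}
$$

(a) If $m\le cr/2$, then $M/c\le r$, and (7) with $s=0$ applies. Otherwise the step has $N$-length at most $2\eta g(cr/2)$.

(b) We have $\|v_0\|\le r$ and $\langle v_0,z_i\rangle\le-\theta r$, so $\|v_{\theta r}\|^2\le(1-\theta^2)r^2$. Hence
$$
N(v_{\theta r})\le(1+\theta^2/4)(1-\theta^2/2)\,r\le(1-\theta^2/4)\,r .
$$
By convexity, $N(v_s)\le r-s\theta/4$ for $0\le s\le\theta r$. Now apply (7) with $s=\eta g(0)\le\min\{\theta r,\eta g(m)\}$, noting that $M/c=K/c\le r-h$. ∎

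**Proof of Theorem 2.** Let $V(r):=T(cr/4)$. For $r\ge r_0$ we have $r+2\eta g(cr/2)\le2r$, and $V'\le c/(4g(cr/2))$ on $[r,2r]$. Therefore
$$
V\big(r+2\eta g(cr/2)\big)\le V(r)+\eta.\tag{8}
$$

*Part 1.* By (8) and Lemma 12(a) with $u=0$, the quantity $V(\max\{N(w_t),r_0\})$ grows by at most $\eta$ per step. Hence $\|w_t\|\le\frac4c\rho(\eta t+O(1))$.

*Part 2.* Let $U(w):=\min_{u\in\mathcal C}N(w-u)$, so that $\operatorname{dist}(w,\mathcal C)\le U(w)\le2\operatorname{dist}(w,\mathcal C)$. Let $Y_t:=V(\max\{U(w_t),r_0\})$. Applying Lemma 12(a) with the minimizing $u$ shows that $Y_{t+1}\le Y_t+\eta$ always.

Choose $\lambda>0$ with $(1-\frac1n)e^{\lambda\eta}\le1-\frac1{2n}$. Since $V'(r)\to\infty$, there is $r_1\ge r_0+h$ such that $e^{-\lambda(V(r)-V(r-h))}\le\frac14$ for all $r\ge r_1$.

Suppose $U(w_t)=r\ge r_1$. By (6), some example has margin at most $-\kappa r/2\le-\theta r$. It is drawn with probability $1/n$, and then $U(w_{t+1})\le r-h$ by Lemma 12(b). Including the case $U(w_t)<r_1$, we obtain
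$$
\mathbb E\big[e^{\lambda Y_{t+1}}\mid w_t\big]\le\Big(1-\frac1{4n}\Big)e^{\lambda Y_t}+e^{\lambda(V(r_1)+\eta)} .
$$
So $\sup_t\mathbb Ee^{\lambda Y_t}<\infty$, which proves the moment bound with $c_0=c/4$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $Y_t\le(2/\lambda)\ln t$ for all large $t$. This gives $\Delta_t=O(\rho(\ln t))$.

*Part 3.* Consider an epoch that starts with $U=r$, and put $e:=2\eta g(c(r-h)/2)$. Suppose $r$ is so large that $r\ge r_0+h$, $r\ge4nK/\kappa$ and $ne\le h$.

We claim that some step of the epoch uses an example whose current margin is at most $-2\theta r$. If not, every step has length at most $K+2\theta r$ by (4). By (6), some example starts the epoch with margin at most $-\kappa r/2$. When it is visited, its margin is at most
$$
-\kappa r/2+n(K+2\theta r)\le-2\theta r,
$$
which is a contradiction.

Now track an upper bound on $U$ through the epoch, starting from $r$. Subtract $h$ at one step given by the claim, and add $e$ at every other step. The bound stays in $[r-h,r+h]\subseteq[r_0,2r]$, so Lemma 12 justifies each update. The epoch thus ends with $U\le r$.

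For any starting value, Lemma 12(a) shows that $\max\{U,r_0\}$ grows by at most $2nK$ within an epoch. Hence $U(w_t)$ is bounded. ∎

## Appendix B. Omitted proofs from Section 3

**Proof of Lemma 5.** All sums over $i$ in this proof range over $D_c$.

*The flow.* The risk decreases along $\xi$, and $\ell(z)\to\infty$ as $z\to-\infty$. So the margins of $\xi$ are bounded below, and there is $G$ with $g(\langle\xi(s),z_i\rangle)\le G$ and $\|\dot\xi(s)\|\le G$ for all $s$ and $i$. Define
$$
A(s):=\int_0^s\frac1n\sum_ig(\langle\xi(s'),z_i\rangle)\,ds' .
$$
Then $\gamma A\le\langle\xi,\hat u\rangle\le\|\xi\|\le A$. It follows that $A'\ge g(A)/n$, so $T(A(s))\ge s/n$. This proves $\|\xi(s)\|\ge\gamma\rho(s/n)$.

*A sampled copy of the flow.* Let $p_{t,i}$ be the weight of example $i$ at step $t$. It is $1/n$ for GD and $\mathbf 1[i_t=i]$ otherwise. Let $I_t:=[\eta t,\eta(t+1)]$ for GD and SGD. For shuffled SGD let $I_t:=[\eta kn,\eta(k+1)n]$, where $k=\lfloor t/n\rfloor$. Define
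$$
a_{t,i}:=\eta g(\langle w_t,z_i\rangle),\qquad b_{t,i}:=\frac{\eta}{|I_t|}\int_{I_t}g(\langle\xi(s),z_i\rangle)\,ds=\eta g(\langle\xi(s_{t,i}),z_i\rangle),
$$
where $s_{t,i}\in I_t$ comes from the mean value theorem. Put
$$
\tilde\xi_t:=\sum_{s<t}\sum_ip_{s,i}\,b_{s,i}\,\Pi_\perp z_i,\qquad M_t:=\tilde\xi_t-\xi(\eta t),\qquad A_t:=A(\eta t).
$$
For GD, $M_t=0$. For shuffled SGD, $M_t$ has bounded increments and vanishes after each epoch, so it is bounded. For SGD, the $b_{t,i}$ are deterministic, so the increments of $M_t$ are independent and centered, with second moments at most
$$
\frac1n\sum_ib_{t,i}^2\le\eta G\,(A_{t+1}-A_t).
$$
Since $A_t\uparrow\infty$ and $\sum_t(A_{t+1}-A_t)/A_{t+1}^2<\infty$, Kolmogorov's strong law gives $M_t=o(A_t)$ almost surely. In all three cases,
$$
\max_{s\le t}\|M_s\|=o(\|\xi(\eta t)\|).\tag{9}
$$

*Comparison.* Let $d_t:=\Pi_\perp w_t-\tilde\xi_t\in S^\perp$, so that
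$$
d_{t+1}-d_t=\sum_ip_{t,i}(a_{t,i}-b_{t,i})\,\Pi_\perp z_i .
$$
Define the nondecreasing sequence $E_t:=\Delta_t+\max_{s\le t}\|M_s\|+K+n\eta G$. By (4) and (5),
$$
|a_{t,i}-b_{t,i}|\le E_t,\qquad \big\|d_t-\big(w_t-\xi(s_{t,i})\big)\big\|\le E_t .
$$
Since $g$ is decreasing, $(a_{t,i}-b_{t,i})\langle w_t-\xi(s_{t,i}),z_i\rangle\le0$. Consequently
$$
(a_{t,i}-b_{t,i})\langle d_t,\Pi_\perp z_i\rangle=(a_{t,i}-b_{t,i})\langle d_t,z_i\rangle\le E_t\,|a_{t,i}-b_{t,i}|.
$$
Expanding the square and using Jensen's inequality on the quadratic term,
$$
\|d_{t+1}\|^2-\|d_t\|^2\le3E_t\sum_ip_{t,i}(a_{t,i}+b_{t,i})\le\frac{3E_t}{\gamma}\big\langle w_{t+1}-w_t+\tilde\xi_{t+1}-\tilde\xi_t,\ \hat u\big\rangle .
$$
The inner products on the right are nonnegative, so summing gives
$$
\|d_t\|^2\le\|w_0\|^2+\frac{3E_t}{\gamma}\big(\|w_t\|+\|w_0\|+\|\tilde\xi_t\|\big).
$$
Let $B_t:=\|w_t\|+\|\xi(\eta t)\|$, which tends to infinity. By the hypothesis and (9), $E_t=o(B_t)$. Therefore
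$$
\|w_t-\xi(\eta t)\|\le\|d_t\|+E_t=o(B_t).
$$
Since $B_t\le2\|\xi(\eta t)\|+\|w_t-\xi(\eta t)\|$, the implication in the lemma follows. The last assertion holds because $\xi$ has bounded speed and $\|\xi(s)\|\to\infty$. ∎

**Proof of Lemma 6.** Run GD from $0$ with step size $\min\{1/\beta,1/(2\mathcal R(0))\}$. Its risk is nonincreasing, so its margins are bounded below, and $\Delta_t$ is bounded by (6). Now combine Lemma 5 with Theorem 15 of Ji et al. (2020). ∎

For lower bounds we use two consequences of the convexity of $T$:
$$
T(m+\alpha g(m))\ge T(m)+\alpha,\qquad T(m)\ge m/g(0)\qquad(m\in\mathbb R,\ \alpha\ge0).\tag{10}
$$

**Lemma 13.** *Let $n\ge2$, and fix indices $i,j$ with $z_i\ne0$. Suppose $\rho(t)=O(\rho(\ln t))$ along an infinite set $\mathcal T$ of positive integers. There is $\alpha>0$ such that, almost surely, for all large $t\in\mathcal T$, at least $t^{1/3}$ steps $s\in[t/2,t)$ of SGD satisfy*
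$$
\langle w_s,z_i\rangle\ge\rho(\alpha\ln t)\qquad\text{and}\qquad i_s=j .
$$

**Proof.** Let $k:=\lfloor\ln t/(2\ln n)\rfloor$. The interval $[t/2,t)$ contains $\Omega(t/\ln t)$ disjoint blocks of $k$ consecutive steps. Call a block *good* if its first $k-1$ indices equal $i$ and its last equals $j$. Blocks are good independently, each with probability $n^{-k}\ge t^{-1/2}$. By the Chernoff bound, for large $t$ the probability of fewer than $t^{1/3}$ good blocks is at most $\exp(-t^{1/3})$. By Borel–Cantelli, this almost surely happens for only finitely many $t$.

Let $t\in\mathcal T$. At the start of a good block, Theorem 2(1) bounds $|\langle w,z_i\rangle|$ by $O(\rho(t))=O(\rho(\ln t))=o(\ln t)$. By (10), at the last step $s$ of the block,
$$
T(\langle w_s,z_i\rangle)\ge(k-1)\eta\|z_i\|^2-o(\ln t)\ge\alpha\ln t
$$
for large $t$, where $\alpha:=\eta\|z_i\|^2/(4\ln n)$. ∎

**Proof of Theorem 4.** *Parts 1 and 3.* Lemma 5 gives $\|\xi(\eta t)\|=\Omega(\rho(t))$. Theorem 2 gives $\Delta_t=o(\rho(t))$, always for shuffled SGD, and almost surely for SGD under (3). Apply Lemmas 5 and 6.

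*Part 2.* The sequence $H_t:=\langle w_t,\hat u\rangle$ is nondecreasing, and
$$
\|\Pi_\perp(w_t-w_0)\|\le(H_t-H_0)/\gamma.\tag{11}
$$
By Theorem 2(2) and Fatou's lemma, $\liminf_t\operatorname{dist}(w_t,\mathcal C)<\infty$ almost surely.

We first show that $H_t\to\infty$ almost surely. If $H_t$ is bounded, then by (5) and (11) there is an integer $B$ with $\|w_t\|\le B$ infinitely often. By the conditional Borel–Cantelli lemma, an example from $D_c$ is almost surely drawn at infinitely many of these times. Each such draw raises $H_t$ by at least $\eta\gamma g(B)$, a contradiction.

Now consider the event that $w_t/\|w_t\|$ has a limit $u$, discarding null sets. Since $\mathcal C$ is a cone,
$$
\operatorname{dist}(w_t,\mathcal C)/\|w_t\|\to\operatorname{dist}(u,\mathcal C).
$$
The numerator is bounded along a subsequence and the denominator tends to infinity, so $u\in\mathcal C$. By (5) and (11), $\|w_t\|=O(H_t)$, and so $\operatorname{dist}(w_t,\mathcal C)=o(H_t)$. As $H_t\uparrow\infty$ and $H_t\le\|w_t\|$, this gives $\Delta_t=o(\|w_t\|)$. Lemmas 5 and 6 then show that $\bar w(B)/B\to u$. Hence the event is null if the regularization path has no limit.

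Finally, suppose (3) fails and $S\ne\{0\}$. Then $\rho(t)=O(\rho(\ln t))$ along an infinite set $\mathcal T$ of integers. Pick $i\in D_s$ with $z_i\neq0$. By Lemma 13 and Theorem 2(1), almost surely, for all large $t\in\mathcal T$ there is $s\in[t/2,t)$ with
$$
\langle w_s,z_i\rangle=\Omega(\rho(t))\qquad\text{and}\qquad\|w_s\|=O(\rho(t)).
$$
So $\limsup_s\langle w_s,z_i\rangle/\|w_s\|>0$, which rules out a limit in $\mathcal C\subseteq S^\perp$. ∎

**Proof of Proposition 8.** Every loss satisfies $zg(z)\le2(\ell(z/2)-\ell(z))\to0$ as $z\to\infty$. Hence $T(r)/r^2\to\infty$, and $\rho(\ln t)=o(\sqrt{\ln t})$. The hypothesis gives $T(r)\le r/g(r)\le re^{Cr^2}$ for large $r$, so $\rho(t)=\Omega(\sqrt{\ln t})$. ∎

**Proof of Corollary 9.** Up to a constant time change, $\xi$ is also the flow of the separable dataset $(\Pi_\perp z_i)_{i\in D_c}$, whose maximum-margin direction is $\hat u$. Proposition 10 of Ji et al. (2020) states that on separable data the regularization path converges to the maximum-margin direction if $\ell(z)/(ae^{-bz})\to1$ for some $a,b>0$. This holds for the logistic loss. Applying Lemma 6 to both datasets shows that $\bar w(B)/B\to\hat u$ on the original data. Conclude with Proposition 8 and Theorem 4(1). ∎

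## Appendix C. Omitted proofs from Section 4

Let $P_t:=\rho(\eta t)+2K$.

**Lemma 14.** *If $\mu_0\le0$ and $\mu_{s+1}\le\max\{K,\ \mu_s+\eta g(\mu_s)\}$ for all $s<t$, then $\mu_t\le P_t$.*

**Proof.** Assume inductively that $\mu_s\le P_s$. If $\mu_s\le\rho(\eta s)+K$, then $\mu_{s+1}\le P_s$ by (4). Otherwise $\mu_s>\rho(\eta s)+\eta g(0)\ge\rho(\eta(s+1))$. Since $\dot\rho=g(\rho)$, this gives
$$
\eta g(\mu_s)\le\rho(\eta(s+1))-\rho(\eta s),
$$
and so $\mu_{s+1}\le P_{s+1}$. ∎

**Proof of Theorem 10.** Write $w=(v,a,b)$.

*The regularization path.* We have $\mathcal C=\{v=0,\ a\ge0,\ b\ge0\}$. So $D_s$ consists of the first two points, and $S$ is the first axis. The shortest vector in $S^\perp$ with margin $1$ on $D_c$ is $(0,2,2q)$, which identifies $\hat u$ and gives $\gamma=1/(2\sqrt{1+q^2})$. At $w=s(0,1,q)$,
$$
-\nabla\mathcal R(w)=\frac{g(s/2)}{n}\,(0,1,q).
$$
So $B\hat u$ satisfies the first-order condition on the ball of radius $B$, and $\bar w(B)=B\hat u$. Since $\|(0,1+q^2,q)\|\ge1+q^2$,
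$$
\langle\tilde u,\hat u\rangle\le\frac{1+2q^2}{(1+q^2)^{3/2}}\le\frac2q,\qquad \min_{i\in D_c}\langle\tilde u,z_i\rangle\le\frac1{2(1+q^2)}\le\frac\gamma q .
$$

*Upper bounds.* The coordinates $a_t$ and $b_t$ are nonnegative and nondecreasing. Lemma 14 applied to $b_s/(2q)$ gives $b_t\le2qP_t$.

Next we check that $\mu_s=v_s/(2q^2)$ satisfies the hypothesis of Lemma 14. Only two examples increase $v$.

- The example $(\frac1{2q^2},0,0)$ raises $\mu_s$ by at most $\eta g(\mu_s)$.
- The example $(\frac12,\frac12,0)$ raises $v_s$ by at most $\frac\eta2g(v_s/2)$, because $a_s\ge0$. If $v_s\ge0$, this is at most $\eta g(\mu_s)$. If $v_s<0$, then (4) gives $v_{s+1}\le K$, and so $\mu_{s+1}\le K$.

By the lemma and the symmetry $v\mapsto-v$, we get $|v_t|\le2q^2P_t$.

Now fix $t$, and let $\mu_s:=a_s/2-q^2P_t$ for $s\le t$. Both margins $(a_s\pm v_s)/2$ are at least $\mu_s$, so $\mu_{s+1}\le\mu_s+\eta g(\mu_s)$. Lemma 14 gives $\mu_t\le P_t$. In summary,
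$$
a_t\le2(1+q^2)P_t,\qquad b_t\le2qP_t.\tag{12}
$$

*Lower bounds.* Apply Lemma 13 with $z_i=(\frac1{2q^2},0,0)$ and $z_j=(-\frac12,\frac12,0)$, and put $Q_t:=\rho(\alpha\ln t)$. What follows holds almost surely for all large $t\in\mathcal T$.

Let $\nu_s:=a_s/2-q^2Q_t$, which is nondecreasing in $s$. At each of the steps supplied by Lemma 13 we have $v_s\ge2q^2Q_t$. The sampled margin $(a_s-v_s)/2$ is then at most $\nu_s$, so $\nu_{s+1}\ge\nu_s+\frac\eta4g(\nu_s)$. By (10),
$$
T(\nu_t)\ge\frac\eta4\,t^{1/3}-\frac{q^2Q_t}{g(0)}\ge\alpha\ln t,
$$
which means $\nu_t\ge Q_t$.

A copy of $(0,0,\frac1{2q})$ is drawn with probability at least $1/3$ at each step, and hence at least $t/4$ times before step $t$. By (10), $T(b_t/(2q))\ge\eta t/(16q^2)\ge\alpha\ln t$. Therefore
$$
a_t\ge2(1+q^2)Q_t,\qquad b_t\ge2qQ_t.\tag{13}
$$

*Conclusion.* Along $\mathcal T$ we have $Q_t/\rho(t)\to1$. Also $P_t\le(1+o(1))\rho(t)$. This is clear for $\eta\le1$, and for $\eta>1$ concavity gives
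$$
\rho(\eta t)-\rho(t)\le\frac{(\eta-1)t}{t-\ln t}\big(\rho(t)-\rho(\ln t)\big)=o(\rho(t)).
$$
By (12) and (13), $\Pi_\perp w_t/(2\rho(t))\to(0,1+q^2,q)$ almost surely along $\mathcal T$. Finally, $v_t$ is bounded in probability by (5) and Theorem 2(2), so $v_t/\rho(t)\to0$ in probability. ∎

**Proof of Proposition 11.** Every positive, strictly decreasing, summable sequence $(g_j)_{j\ge0}$ arises as $g_j=g(j)$ for a Lipschitz loss. To see this, let $s_j>0$ be the smallest of the gaps between $g_j$ and its neighbors in the sequence. For $x\in[0,1]$, set
$$
-g'(j+x):=s_j(1-x)+s_{j+1}x+\big(6(g_j-g_{j+1})-3s_j-3s_{j+1}\big)\,x(1-x).
$$
This function is continuous, positive and bounded, and its integral over $[j,j+1]$ is $g_j-g_{j+1}$. For $z\le0$, let $g(z):=g_0+s_0(1-e^z)$. Then $\ell(z):=\int_z^\infty g$ is the required loss.

*Part 1.* Let $\tau_0:=1$, $\tau_{k+1}:=e^{\tau_k}$ and $g_k:=1/\tau_k$. For $k\geq1$,
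$$
\tau_{k-1}\le T(k)\le k\tau_k\le\tau_{k+1}.
$$
So $k-1\le\rho(t)\le k+2$ for $t\in[\tau_k,\tau_{k+1}]$. Hence, for every $\alpha>0$ and all large $t$,
$$
\rho(t)\ge\rho(\alpha\ln t)\ge\rho(\ln\ln t)\ge\rho(t)-5 .
$$

*Part 2.* Let $r_0:=0$. For $k\ge1$, choose integers $r_k\ge\exp(8^{k-1}r_{k-1}^2)+2$ such that $\omega(z)\ge4\cdot8^k$ for all $z\ge r_k-1$. Define
$$
g_j:=\exp(-8^kj^2)+\sum_{l\ge1}\frac{2^{-l}}{r_l}\,\mathbf 1[j\le r_l]\qquad\text{for }r_k\le j<r_{k+1}.
$$
This sequence is positive, strictly decreasing and summable.

If $z\in[j-1,j]$ with $r_k\le j<r_{k+1}$ and $k\ge1$, then $j\le2z$, so
$$
g(z)\ge g_j\ge\exp(-4\cdot8^kz^2)\ge\exp(-\omega(z)z^2).
$$

Let $t_k:=\lfloor\frac12\exp(8^kr_k^2)\rfloor$. Since $g(r_k+1)\le2\exp(-8^kr_k^2)$, we have $T(r_k+2)\ge t_k$, and so $\rho(t_k)\le r_k+2$. On the other hand,
$$
T(r_k)\le r_k/g(r_k)\le2^kr_k^2=o(\ln t_k).
$$
So for every $\alpha>0$ we have $r_k\le\rho(\alpha\ln t_k)\le\rho(t_k)\le r_k+2$ for all large $k$. Thus $\{t_k:k\ge1\}$ is a plateau set. ∎
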